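# Posterior Sampling in Extensive Games of Any Size: Learning the Least Exploitable Strategy of a Convex Class under Independent Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The known sample bounds for general two-player zero-sum extensive games with imperfect information grow with the size of the game. We remove this dependence for priors that make the unknown probabilities independent and log-concave. Suppose that the game tree is known and that each play meets at most $D$ unknown binary chance events. Given an $n$-dimensional convex class of strategies, our posterior sampling algorithm finds a member whose expected exploitability is within $\varepsilon$ of the best in the class. It uses $(2nD/\varepsilon)^{O((D/\varepsilon)^3)}$ episodes, however large the game is. The opponent is unrestricted and knows the true game. In general $n^{\Omega(1/\varepsilon)}$ episodes are necessary, and without log-concavity the cost can be linear in the size of the game. For each such prior, the same algorithm also comes within $\varepsilon$ of the Bayes-optimal learner, using $\tilde O(D^5n^6/\varepsilon^6)$ times as many episodes.

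## 1 Introduction

An agent in an unknown game has to learn from the plays it observes, and the first question is how many plays it needs. In a two-player zero-sum extensive game with imperfect information (TEGI), the learned strategy is judged against a best response. A weakness in any corner of the tree counts, so it seems that the agent has to inspect every corner.

Posterior sampling for reinforcement learning (PSRL) explores by planning in an environment drawn from the posterior (Strens, 2000; Osband et al., 2013). Zhou, Li and Zhu (2020) brought it to TEGIs. Their Bayesian bound holds for all priors and calls for at least as many episodes as there are terminal histories. Later algorithms need a number proportional to the information set–action pairs of the two players, which is optimal in the worst case (Bai et al., 2022; Fiegel et al., 2023).

Zhou et al. left two questions that these bounds do not answer. Can posterior sampling generalize beyond the tabular case? Can it be near-optimal for the problem at hand?

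The first question is harder for games than for one agent. In a large game one works with a small class of strategies, such as an abstraction. But the opponent is not confined to that class, and its size returns in the sample bound. Theorem 2(b) shows that a class of constant dimension can require a number of episodes linear in the size of the tree.

We show that this obstacle disappears under independent log-concave priors. These include the uniform and Dirichlet priors in the experiments of Zhou et al. Let $n$ be the dimension of a convex class, and let $D$ bound the number of unknown binary events in one play.

- For fixed $D$ and accuracy $\varepsilon$, the least exploitable member of the class is learned from **polynomially many episodes in $n$**. The rest of the game does not enter the bound (Theorem 1(a)).
- The degree of this polynomial has to grow with $1/\varepsilon$ (Theorem 2(a)).
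- On each such prior, the same algorithm comes within $\varepsilon$ of the Bayes-optimal learner, with an overhead polynomial in $n$, $D$ and $1/\varepsilon$ (Theorem 1(b)).

The proof has two parts. First, posterior sampling soon learns every parameter that matters individually. Second, the remaining parameters cannot matter jointly. The opponent could perturb all of them slightly before responding, at almost no cost. Averaged over the perturbation, its response gives the members of the class almost the same payoffs in most games drawn from the posterior. Thus the learner has little to gain from knowing those parameters.

## 2 Preliminary

This section defines the games, the priors and the learning target, and recalls the notion of influence.

### 2.1 Problem formulation

**Definition 1 (Game with coins).** A game with coins is a known finite TEGI tree with perfect recall and the following components.

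- Player 1 receives a known reward $u(z)\in[0,1]$ at each terminal history $z\in Z$. Player 2 minimizes this reward.
- Some chance histories are *coins*. A coin $h$ has two outcomes and an unknown bias $\theta_h\in[0,1]$. Every other chance history has known probabilities.
- Each play contains at most $D\ge1$ coins.

In an episode the learner chooses the strategies of both players and then sees the whole play, as in Zhou et al. (2020).

**Assumption 1.** The true biases $\theta^*$ are drawn from a known prior. Under it they are independent, and each has a log-concave density on $[0,1]$.

An unknown Bernoulli reward is a coin followed by known rewards. So $D=1$ if only such rewards are unknown, whatever the depth of the tree. A chance node with $A$ outcomes and a Dirichlet prior with parameters at least 1 is a tree of coins of depth $\lceil\log_2A\rceil$, with independent log-concave Beta priors.

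A toss multiplies one density by $\theta_h$ or $1-\theta_h$. Hence every posterior is again a product of log-concave densities.

**Strategy classes.** A *trunk* is a set of information sets of player 1 that contains all of player 1's predecessors of its members. A strategy on the trunk has a *plan* $x$, where $x(z)$ is the product of its action probabilities on the path to $z$. Define $\phi(z)$ in the same way for player 1 outside the trunk, $y(z)$ for player 2, and $c_\theta(z)$ for chance. The guarantee of $x$ is

$$W(x,\theta)=\max_\phi\min_y\sum_z x(z)\phi(z)y(z)c_\theta(z)u(z).$$

Fix a compact convex set $\mathcal X$ of plans, of affine dimension $n\ge1$, and let

$$\mathrm{loss}(x)=\max_{x'\in\mathcal X}W(x',\theta^*)-W(x,\theta^*).$$

In the main case, the trunk contains all information sets of player 1. Then $x$ is a complete strategy, and its loss is its exploitability minus the least exploitability in $\mathcal X$, both measured in the full game. For example, $\mathcal X$ may consist of all strategies, the strategies of a perfect-recall abstraction, or the mixtures of $n+1$ given policies.

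A smaller trunk models depth-limited search. The loss is then the cost of the opening strategy $x$ when later play is optimal.

We will use that

$$W(x,\theta)=\min_y\ell_{y,\theta}(x),\quad\text{where each }\ell_{y,\theta}\text{ is affine and maps plans into }[0,1].\tag{1}$$

To see this, exchange the maximum and the minimum by the minimax theorem. Group the terminal histories by their sequence of trunk actions. Within a group $x(z)$ is constant. By perfect recall, different groups share no information set of player 1 outside the trunk. So the best $\phi$ against a given $y$ can be chosen independently of $x$, which gives (1).

**The benchmark.** An *$m$-probe procedure* adaptively selects at most $m$ coins, is told their exact biases, and outputs a member of $\mathcal X$. It knows the prior, may randomize, and has unlimited computing power. Let $\mathrm{OPT}_m$ be the infimum of the expected loss over these procedures. Any learner with $m$ episodes can be simulated with $Dm$ probes, so its expected loss is at least $\mathrm{OPT}_{Dm}$.

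### 2.2 Influences

Let $\theta$ have a product law, and let $\theta^{(h)}$ be $\theta$ with coordinate $h$ drawn afresh. The influence of $h$ on a function $F$ is

$$I_h(F)=\mathbb E\,|F(\theta)-F(\theta^{(h)})|.$$

This is a seminorm in $F$.

## 3 Method

The algorithm performs gradient ascent over $\mathcal X$ in $K$ epochs of $L$ episodes each. All gradients are computed in sampled games. The real game is used only to update the posterior.

We first choose coordinates. Take a simplex of largest volume in $\mathcal X$, with vertices $v_0,\dots,v_n$, and write a plan as $v_0+\sum_sx_s(v_s-v_0)$. Replacing $v_s$ by this plan multiplies the volume by $|x_s|$. In these coordinates, therefore,

$$[0,1/n]^n\subseteq\mathcal X\subseteq[-1,1]^n.$$

Formula (1) extends $W(\cdot,\theta)$ to a concave function on $\mathbb R^n$ that is 1-Lipschitz in each coordinate.

Fix $\varepsilon\in(0,1]$, and set $\rho=\varepsilon/8$ and $K=\lceil16n^2/\varepsilon^2\rceil$. For $\xi\in[0,1/n]^n$, $s\in[n]$ and $b\in\{0,1\}$, let $\xi^{s,b}$ be $\xi$ with coordinate $s$ replaced by $b/n$. Put

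$$x[s,b,\xi]=(1-\rho)x+\rho\,\xi^{s,b}\in\mathcal X,$$

and define the finite differences

$$\hat g_s(x,\theta,\xi)=\frac{(1-\rho)n}{\rho}\Big(W(x[s,1,\xi],\theta)-W(x[s,0,\xi],\theta)\Big)\in[-1,1].\tag{2}$$

**Interaction strategy.** In epoch $k$, given $\omega=(s,b,\xi)$ and biases $\theta$, player 1 follows the plan $x_k[\omega]$ on the trunk. All other moves follow an equilibrium of the game that remains under $\theta$, chosen by any fixed measurable rule. Call this profile $\sigma_k(\theta,\omega)$. In the main case, player 2 simply best-responds to $x_k[\omega]$ under $\theta$.

**Algorithm 1**

1. Set $x_1=0$.
2. For $k=1,\dots,K$:
   - For $t=1,\dots,L$:
     - Draw $\tilde\theta$ from the current posterior, and draw $\omega=(s,b,\xi)$ uniformly.
     - Compute $\hat g_{k,t}=\hat g(x_k,\tilde\theta,\xi)$.
     - Play one real episode with $\sigma_k(\tilde\theta,\omega)$, and update the posterior.
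   - Let $x_{k+1}$ be the Euclidean projection of $x_k+\frac1{L\sqrt K}\sum_t\hat g_{k,t}$ onto $\mathcal X$.
3. Output $\bar x=\frac1K\sum_kx_k$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every game with coins, every prior satisfying Assumption 1, and every compact convex class $\mathcal X$ of dimension $n$. Algorithm 1 uses $KL$ episodes, and:*

*(a) If $L\ge(2nD/\varepsilon)^{C(D/\varepsilon)^3}$, then $\mathbb E\,\mathrm{loss}(\bar x)\le\varepsilon$.*

*(b) For all integers $L,m\ge1$,*

$$\mathbb E\,\mathrm{loss}(\bar x)\le\mathrm{OPT}_m+\frac\varepsilon2+\frac{960\,n^2D^2\ln^2(eL)}{\varepsilon}\sqrt{\frac mL}.$$

We note three consequences.

First, give each player a convex class $\mathcal X^i$ of complete strategies, of dimension at most $n$, and run the algorithm once for each. Exploitability is a sum of one term per player. So with $L$ as in (a), the resulting profile satisfies

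$$\mathbb E\,\mathrm{expl}(\bar\sigma)\le\mathbb E\min_{\sigma\in\mathcal X^1\times\mathcal X^2}\mathrm{expl}(\sigma)+2\varepsilon.$$

The classes need not contain an equilibrium or any best response.

Second, part (b) is a problem-dependent guarantee. Whatever expected loss some learner attains in $m$ episodes, Algorithm 1 attains up to $\varepsilon$ in $\tilde O(mD^5n^6/\varepsilon^6)$ episodes. The hidden logarithms involve only $m,n,D$ and $\varepsilon$.

Third, the proof treats player 2 only as a mixture over finitely many pure strategies. It therefore covers the security level of one player against a coordinated coalition. For fixed $n$ and $D$, the number of opponents does not affect the bound.

### 3.1 Proof sketch of Theorem 1

We state five lemmas and derive the theorem from them. The lemmas are proved in Appendix A.

Let $f(x,\theta)=\mathbb E_\xi W((1-\rho)x+\rho\xi,\theta)$. This function is concave in $x$, and (1) gives $|f-W|\le\rho$ on $\mathcal X$. Integrating over $\xi_s$ shows that $\nabla_xf(x,\theta)=\mathbb E_\xi\,\hat g(x,\theta,\xi)$.

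Fix an epoch $k$ and write $g(\theta)=\nabla_xf(x_k,\theta)$. Let $\mathbb E_t$ denote conditioning on everything that the algorithm has drawn or observed before episode $t$ of this epoch. Let $\mathbb P_t$ be the corresponding posterior, and put $\bar g_t=\mathbb E_t\,g(\theta^*)$.

A *comparator* $x^\circ\in\mathcal X$ is a function of $\theta^*$ and an independent random seed. As in Zhou et al. (2020), we separate the regret in the sampled games from the error due to not knowing the game:

$$\mathcal G_{k,t}=\mathbb E_t\big[f(x^\circ,\theta^*)-f(x_k,\theta^*)-\langle\bar g_t,x^\circ-x_k\rangle\big].$$

**Lemma 1.** *For every comparator,*

$$\mathbb E\big[W(x^\circ,\theta^*)-W(\bar x,\theta^*)\big]\le\frac\varepsilon2+\frac1{KL}\sum_{k,t}\mathbb E\,\mathcal G_{k,t}.$$

Let $q_h(\theta)$ be the probability of reaching coin $h$ when $\sigma_k(\theta,\omega)$ is played in the game $\theta$, with $\omega$ uniform. Let $N_t(h)$ count the earlier tosses of $h$ in this epoch. Define

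$$p_t(h)=\mathbb E_t\,q_h(\theta^*),\qquad w_t(h)=\sqrt{\frac8{N_t(h)+1}},\qquad\Gamma_t(m)=\max_{|S|\le m}\sum_{h\in S}w_t(h)p_t(h).$$

Note that $\sum_hp_t(h)\le D$ and $w_t(h)<3$. The next two lemmas say that a coin is influential only if it is both uncertain and often reached, and that such coins do not last.

**Lemma 2.** *Under $\mathbb P_t$, every coin satisfies $\sum_sI_h(g_s)\le\beta\,w_t(h)p_t(h)$, where $\beta=32n^2/\varepsilon$.*

**Lemma 3.** *In every epoch and for every $m\ge1$,*

$$\frac1L\sum_t\mathbb E\,\Gamma_t(m)\le30D^2\ln^2(eL)\sqrt{m/L}.$$

The fourth lemma supplies the perturbation. Its bound on the displacement must hold surely, because a best response can seek out the one coin that moved far. Gaussian noise and independent resampling do not have this property.

**Lemma 4.** *Let $\mu$ be a product of log-concave densities on $[0,1]$. Let $J\ge2$ be an integer and $\kappa=1/(10J^3)$. There is a Markov kernel $\mathsf K$ that preserves $\mu$, moves every coordinate by at most $3/J$, and satisfies*

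$$\mathrm{Var}(\mathsf KF)\le2\sum_hI_h(F)^{1+\kappa}$$

*for all $F$ with values in $[-1,1]$.*

The last lemma is a form of the inequality of O'Donnell et al. (2005).

**Lemma 5.** *Let $\theta$ have a product law. Suppose that a procedure probes coordinate $h$ with probability $\delta_h$ and outputs $Y\in[-1,1]$. Then $\mathrm{Cov}(F,Y)\le\sum_h\delta_hI_h(F)$ for every bounded $F$.*

**Proof of Theorem 1(a).** Let $x^\circ$ maximize $W(\cdot,\theta^*)$ over $\mathcal X$. Apply Lemma 4 to $\mathbb P_t$ with $J=\lceil24D/\varepsilon\rceil$.

Suppose that $\|\theta-\theta'\|_\infty\le3/J$. Under any profile, the plays in the two games can be coupled to differ with probability at most $3D/J$. Hence $|f(x,\theta)-f(x,\theta')|\le3D/J$ on $\mathcal X$. Apply concavity in the game $\theta'$, and average over $\theta'\sim\mathsf K(\theta,\cdot)$. This gives, for all $x\in\mathcal X$ at once,

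$$f(x,\theta)-f(x_k,\theta)\le\frac{6D}J+\langle\mathsf Kg(\theta),x-x_k\rangle.\tag{3}$$

The kernel preserves $\mathbb P_t$, so $\mathsf Kg$ has mean $\bar g_t$. The point $x_k$ is known at time $t$, and $|x^\circ_s|\le1$. Therefore (3) and Lemmas 4 and 2 give

$$\mathcal G_{k,t}\le\frac\varepsilon4+\sum_s\sqrt{\mathrm{Var}_t(\mathsf Kg_s)}\le\frac\varepsilon4+n\sqrt{2\cdot3\beta D\cdot(\beta\Gamma_t(1))^\kappa}.$$

By Jensen's inequality and Lemma 3, the expectation of the last term, averaged over $k$ and $t$, is at most

$$n\beta\sqrt{6D}\,\Big(30D^2\ln^2(eL)/\sqrt L\Big)^{\kappa/2}.$$

We have $\ln^2(eL)=O(L^{1/4})$ and $1/\kappa\le10(25D/\varepsilon)^3$. So this is at most $\varepsilon/4$ for the stated $L$, if $C$ is large enough. Lemma 1 completes the proof. ∎

**Proof of Theorem 1(b).** Let $x^\circ$ be the output of any $m$-probe procedure run on $\theta^*$. Let $\delta_h$ be its probing probabilities under $\mathbb P_t$. Concavity and Lemmas 5 and 2 give

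$$\mathcal G_{k,t}\le\sum_s\mathrm{Cov}_t(g_s,x^\circ_s)\le\beta\sum_h\delta_hw_t(h)p_t(h)\le\beta\,\Gamma_t(m).$$

The last step uses $\delta_h\le1$ and $\sum_h\delta_h\le m$. Now apply Lemmas 1 and 3, and take the infimum over procedures. ∎

## 4 Related Work

**Learning TEGIs.** The bounds of Zhou et al. (2020), Bai et al. (2022) and Fiegel et al. (2023) need no assumption like Assumption 1, and they grow with both players' parts of the tree. Zhang and Sandholm (2020) study games in which a small part of the tree certifies an equilibrium. Theorem 1 needs no such certificate.

**Generalization.** Results with function approximation assume a class rich enough to describe the opponent's responses, or restrict the deviations considered (Jin et al., 2022; Wang et al., 2023). Sparse sampling is independent of the number of states, but it needs a simulator and its cost grows with both players' actions and with the horizon (Kearns et al., 2000). For known games, Johanson et al. (2012) compute the least exploitable strategy of an abstraction, and Burch et al. (2014) compute trunk strategies.

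**Posterior sampling.** Greshler et al. (2024) bound the regret of Thompson sampling in tree search. Abe et al. (2026) analyze the play of sampled equilibria in matrix games. Both sets of bounds depend on the size of the problem.

**Influences.** Bounding a variance through hypercontractivity and small influences goes back to Kahn et al. (1988), Friedgut (1998) and Benjamini et al. (1999). Chatterjee (2014) develops the link between concentration of an optimal value and instability of the optimizer. Part (a) follows this tradition, and adds the bounded kernel and its use in (3).

The closest precedent for part (b) is Blanc et al. (2021). They use the inequality of O'Donnell et al. to show that querying influential bits is competitive for evaluating a Boolean function. Here the observations are noisy, coins must be reached through play, and the output is a mixed strategy.

**Other tools.** Lemma 3 is related to the counting of heavy queries by Impagliazzo and Rudich (1989). The coordinates follow Awerbuch and Kleinberg (2004), and the smoothing follows Flaxman et al. (2005). Lemma 2 uses ideas of Mills (1956) and Bobkov (1996).

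## 5 Hard Instances

We report no experiments. Instead, one family of games shows the limits of Theorem 1(a).

**Theorem 2.** *Let $r\ge16$ be a power of two and let $n=r(r-1)$. In both statements below, $D=1$ and $\mathcal X$ is the $n$-dimensional set of all strategies of player 1.*

*(a) For every $0<\varepsilon\le1/400$ there are a game and a prior satisfying Assumption 1 for which every learner with at most $n^{1/(250\varepsilon)}$ episodes has expected loss above $\varepsilon$.*

*(b) For $r=16$ there are arbitrarily large games with independent two-point priors for which every learner with at most $|Z|/256$ episodes has expected loss above $1/7$.*

*Proof.* Let $N=2^d\ge r^2$ and $\delta\in(0,1]$. Player 2 chooses one of $N$ coins, indexed by $(i,j,l)\in[r]\times[r]\times[N/r^2]$. The coin shows $o\in\{0,1\}$. Player 1 is told only $i$ and makes a guess $j'$. The reward is $(o+\delta\mathbf 1\{j'=j\})/2$.

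For $h=(i,j,l)$, let $x(h)$ be the probability of guessing $j$ when told $i$. Then

$$W(x,\theta)=\tfrac12\min_h\big(\theta_h+\delta x(h)\big),\qquad\sum_hx(h)=N/r.$$

It suffices to consider procedures that probe exactly $N/8$ distinct coins.

(a) Take $d=\lfloor\ln r/(64\varepsilon)\rfloor$ and $\delta=\ln r/(8d)$. Then $N\ge r^2$ and $N/8\ge n^{1/(250\varepsilon)}$. Give every coin the log-concave density $d\,\theta^{d-1}$, and let $h^*$ be the coin of smallest bias.

Call a coin *low* if its bias is at most $1/2+\delta$. This has probability $(1+2\delta)^d/N\le r^{1/4}/N$. Let $\mathcal E$ be the event that $\theta_{h^*}\le1/2$ and that no two low coins share an index $i$. Then

$$\Pr(\mathcal E)\ge1-e^{-1}-\frac1{2\sqrt r}>\frac12.$$

On $\mathcal E$, an informed player can guess every low coin correctly and secure $(\theta_{h^*}+\delta)/2$. So on $\mathcal E$ the loss of $x$ is at least $\delta(1-x(h^*))/2$.

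By symmetry, $h^*$ is probed with probability $1/8$. Given the answers, all unprobed coins have the same probability of being $h^*$, and this probability has mean $1/N$. Thus $\mathbb E\,x(h^*)\le1/8+1/r\le3/16$. The expected loss is at least $\frac\delta2(\frac12-\frac3{16})>\delta/8\ge\varepsilon$.

(b) Take $\delta=1$. Let each bias be 0 with probability $1/N$, and 1 otherwise. With probability at least $1/e$, exactly one coin $h^*$ has bias 0. In that case the loss is $(1-x(h^*))/2$.

Conditionally on this event, $h^*$ is uniform. The procedure finds it with probability $1/8$, and otherwise sees only ones. So again $x(h^*)$ has mean at most $3/16$. The expected loss is at least $13/(32e)>1/7$. Finally, $|Z|=32N$. ∎

## 6 Conclusions and Discussions

Under independent log-concave priors, and for fixed $D$ and $\varepsilon$, the cost of learning the least exploitable strategy of a convex class is polynomial in the dimension of the class. No other measure of the size of the game enters.

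The result has four limitations.

- The exponent in part (a) is very large, so that bound is qualitative. For $D=1$ the best exponent of $n$ lies between order $1/\varepsilon$ and order $1/\varepsilon^3$, and we have not closed this gap.
- If the classes contain all strategies of two equally large players, the tabular bounds are better.
- Only the number of episodes is independent of the size of the game. Each episode solves $2n$ sampled games.
- The guarantees are averages over a correctly specified prior.

It would be useful to extend the theorem to correlated log-concave priors, to stochastic games in which histories share parameters, and to nonconvex classes under a coverage condition.

## A Proofs of the Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Put $\hat g_k=\frac1L\sum_t\hat g_{k,t}$. Both $\|\hat g_k\|_2^2$ and $\|x^\circ-x_1\|_2^2$ are at most $n$. The regret bound for projected gradient ascent with step $1/\sqrt K$ (Zinkevich, 2003) gives, on every sample path,

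$$\sum_k\langle\hat g_k,x^\circ-x_k\rangle\le\frac{\sqrt K}2\|x^\circ-x_1\|_2^2+\frac1{2\sqrt K}\sum_k\|\hat g_k\|_2^2\le n\sqrt K\le\frac{K\varepsilon}4.$$

Given the past, the draws $(\tilde\theta,\xi)$ of an episode are independent of $x^\circ$, and $\mathbb E_t\,\hat g_{k,t}=\bar g_t$. Hence

$$\mathbb E\langle\hat g_{k,t},x^\circ-x_k\rangle=\mathbb E\langle\bar g_t,x^\circ-x_k\rangle.$$

By concavity of $W$ and the bound $|f-W|\le\rho$,

$$W(x^\circ,\theta^*)-W(\bar x,\theta^*)\le\frac\varepsilon4+\frac1K\sum_k\big(f(x^\circ,\theta^*)-f(x_k,\theta^*)\big).$$

Take expectations and combine the three displays. ∎

### A.2 Two facts about one coin

Let $\varphi$ and $\Phi$ be the posterior density and distribution function of a coin that has been tossed $j$ times in the current epoch. Write $w=\sqrt{8/(j+1)}$ and $M=\sup\varphi$.

The negative log-likelihood of these tosses has second derivative at least $j$. So $\varphi(\tau)\le Me^{-j(\tau-\tau_0)^2/2}$, where $\tau_0$ is the mode. Integrating gives $M\ge\sqrt{j/(2\pi)}$. Also $M\ge1$, since the support lies in $[0,1]$. Together these imply $1/M\le w$.

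The function $\varphi\circ\Phi^{-1}$ is concave on $(0,1)$, since its derivative is $(\ln\varphi)'\circ\Phi^{-1}$. It is nonnegative and has supremum $M$. Thus

$$\min(\Phi,1-\Phi)\le\varphi/M\le w\varphi.\tag{4}$$

Let $\tau,\tau'$ be independent with density $\varphi$. For Lipschitz $\psi$, inequality (4) gives

$$\mathbb E|\psi(\tau)-\psi(\tau')|\le\int2\Phi(1-\Phi)\,|\psi'|\le2w\,\mathbb E|\psi'(\tau)|.\tag{5}$$

It also shows that each tail decays at rate at least $1/w$ beyond the median. So $\tau$ is farther than $a$ from the median with probability at most $e^{-a/w}$, and

$$\Pr\big(|\tau-\tau'|>2w\ln L\big)\le2/L.\tag{6}$$

### A.3 Proof of Lemma 2

Fix $\omega$ and all biases except $\theta_h=\tau$. Let $\psi(\tau)=W(x_k[\omega],\theta)$. This is the value of a bilinear game with payoff $\phi^\top(M_0+\tau M_1)y$, so it is Lipschitz. Let $(\phi_\tau,y_\tau)$ be the selected equilibrium. The equilibrium inequalities at $\tau$ and $\tau'$ give

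$$(\tau'-\tau)\,\phi_\tau^\top M_1y_{\tau'}\le\psi(\tau')-\psi(\tau)\le(\tau'-\tau)\,\phi_{\tau'}^\top M_1y_\tau.$$

The set $\{(\tau,\phi_\tau,y_\tau)\}$ lies in a Euclidean space, so it has at most countably many isolated points. Take any other point at which $\psi$ is differentiable, and approach it within the set. The display gives $\psi'(\tau)=\phi_\tau^\top M_1y_\tau$.

This number is the probability of reaching $h$, multiplied by the difference of the expected rewards after its two outcomes. So for almost every $\tau$, $|\psi'(\tau)|$ is at most the probability of reaching $h$.

Apply (5), and average over the other biases and over $\omega$:

$$\mathbb E_\omega\,I_h\big(W(x_k[\omega],\cdot)\big)\le2w_t(h)p_t(h).$$

There are $2n$ pairs $(s,b)$. By (2),

$$\sum_sI_h(g_s)\le\frac n\rho\cdot2n\cdot2w_t(h)p_t(h)=\beta\,w_t(h)p_t(h).\qquad∎$$

### A.4 Proof of Lemma 3

If $m>L$, use $\Gamma_t(m)\le3D$. Assume from now on that $m\le L$.

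**Step 1: real and imagined plays.** In episode $t$, imagine a second play of the same profile in the sampled game $\tilde\theta$. Couple it with the real play so that the two agree until they part at a coin. At a coin $h$ that both reach, they part with probability $|\tilde\theta_h-\theta_h^*|$.

Condition on the past. The imagined play reaches $h$ with probability $p_t(h)$. Let $b_t(h)$ be the probability that the real play reaches $h$, and $a_t(h)$ the probability that both do. Then $a_t(h)^2\le p_t(h)b_t(h)$. By (6), the plays part at $h$ with probability at most $2w_t(h)a_t(h)\ln L+2/L$.

Let $|S|\le m$. Let $\bar S$ consist of $S$ and all coins above its members, so that $|\bar S|\le mD$. If only the imagined play reaches some $h\in S$, then the plays have parted at a coin of $\bar S$. A play has at most $D$ coins and $w_t<3$, so

$$\sum_{h\in S}w_t(p_t-a_t)\le3D\sum_{h\in\bar S}\Big(2w_ta_t\ln L+\frac2L\Big).$$

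Put $U_t=\sum_hw_t(h)^2p_t(h)b_t(h)$. The Cauchy–Schwarz inequality gives

$$\Gamma_t(m)\le6D\ln(eL)\sqrt{mD\,U_t}+6mD^2/L.\tag{7}$$

**Step 2: few coins ever become likely.** We have

$$\mathbb E\sum_tU_t=\mathbb E\sum_{t,h}w_t(h)^2p_t(h)\,\mathbf 1\{h\text{ is tossed in episode }t\}.$$

The terms with $p_t(h)<1/L$ contribute at most $8D$, since there are at most $DL$ tosses.

For the other terms, let $P_h=\max_{t\le L}p_t(h)$. The function $q_h$ is fixed during the epoch, so $p_t(h)$ is a martingale in $[0,1]$. Conditionally on the start of the epoch, Doob's inequality gives $\Pr(P_h\ge a)\le p_1(h)/a$. Integrating,

$$\mathbb E_1\big[P_h\mathbf 1\{P_h\ge1/L\}\big]\le p_1(h)\ln(eL).$$

Summed over the tosses of one coin, $w_t(h)^2$ is at most $8\ln(eL)$. Since $\sum_hp_1(h)\le D$,

$$\mathbb E\sum_tU_t\le8D+8D\ln^2(eL)\le16D\ln^2(eL).$$

Average (7) and apply Jensen's inequality. The result is at most $24D^2\ln^2(eL)\sqrt{m/L}+6D^2m/L$, which proves the lemma. ∎

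### A.5 Proof of Lemma 4

We first treat one coordinate, whose law we also call $\mu$. Divide its support into $J$ equal intervals, with masses $a_1,\dots,a_J>0$. By Prékopa's theorem, which says that marginals of log-concave functions are log-concave, this sequence is log-concave. Let $j^*$ index a largest mass.

Group the intervals in two staggered ways:

$$\mathcal A:\ \{1,2\},\{3,4\},\dots\qquad\qquad\mathcal B:\ \{1\},\{2,3\},\{4,5\},\dots$$

The kernel redraws a point from $\mu$ within its $\mathcal A$-cell. It then redraws the new point within its $\mathcal B$-cell. This preserves $\mu$ and moves the point by at most $3/J$. As an operator, the kernel is the product of conditional expectations $\mathsf K=\mathbb E_{\mathcal A}\mathbb E_{\mathcal B}$.

In Steps 1 and 2, $F$ may be complex-valued. We write $v=\mathbb E_{\mathcal B}F$, with value $v_j$ on interval $j$.

**Step 1: a spectral gap.** Let $\mathbb EF=0$, and put

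$$Q=\sum_{j<J}\min(a_j,a_{j+1})\,|v_{j+1}-v_j|^2.$$

Every jump of $v$ lies inside an $\mathcal A$-cell, and $ab/(a+b)\ge\min(a,b)/2$. Hence

$$\|v\|_2^2-\|\mathsf KF\|_2^2=\|v-\mathbb E_{\mathcal A}v\|_2^2\ge Q/2.$$

All masses between $j$ and $j^*$ are at least $a_j$. So Cauchy–Schwarz gives $a_j|v_j-v_{j^*}|^2\le JQ$. Since $v$ has mean zero, summing over $j$ gives $\|v\|_2^2\le J^2Q$. Therefore

$$\|\mathsf K-\mathbb E\|_{2\to2}^2\le1-\frac1{2J^2}.\tag{8}$$

**Step 2: a gain in integrability.** Suppose that $A\in\mathcal A$ and $B\in\mathcal B$ meet in interval $j$. We claim that

$$\mu(A)\mu(B)\ge\tfrac23\,a_j^{2-1/J}.$$

We have $a_{j^*}^{1/J}\ge J^{-1/J}\ge2/3$, which settles the case $j=j^*$. Otherwise the neighbor $j'$ of $j$ in the direction of $j^*$ lies in $A$ or in $B$. By log-concavity,

$$a_{j'}\ge a_j(a_{j^*}/a_j)^{1/J}\ge\tfrac23\,a_j^{1-1/J},$$

and the claim follows.

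Since $\mu(B)\ge a_j$, we obtain $\mu(A\cap B)^2\le\frac32\mu(A)\mu(B)^{1+1/J}$. Define $p_0$ by $2/p_0=1+1/J$. Each cell meets at most two cells of the other partition, so

$$\|\mathsf KF\|_2^2\le2\sum_{A,B}\frac{\mu(A\cap B)^2}{\mu(A)}|v(B)|^2\le6\sum_B\mu(B)^{2/p_0}|v(B)|^2\le6\|v\|_{p_0}^2\le6\|F\|_{p_0}^2.$$

Subtracting the mean cannot increase an $L^2$ norm. Thus

$$\|\mathsf K-\mathbb E\|_{p_0\to2}^2\le6.\tag{9}$$

**Step 3: hypercontractivity.** Apply the Riesz–Thorin theorem to (8) and (9), with weight $\lambda=1/(10J^2)$ on (9). The resulting exponent $p$ satisfies $2/p=1+\kappa$, and

$$\|\mathsf K-\mathbb E\|_{p\to2}^2\le\Big(1-\frac1{2J^2}\Big)^{1-\lambda}6^\lambda\le e^{-1/(4J^2)}\le1-2\kappa\le p-1.$$

Ricard and Xu (2016) prove that, for $1<p\le2$,

$$|\mathbb EF|^2+(p-1)\|F-\mathbb EF\|_p^2\le\|F\|_p^2.$$

Consequently,

$$\|\mathsf KF\|_2^2=|\mathbb EF|^2+\|(\mathsf K-\mathbb E)(F-\mathbb EF)\|_2^2\le\|F\|_p^2.$$

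**Step 4: all coordinates.** Now let $\mathsf K$ be the product of these kernels. The bound $\|\mathsf K\|_{p\to2}\le1$ passes to products, by induction and Minkowski's integral inequality.

Let $\mathbb E_h$ average over coordinate $h$. It commutes with $\mathsf K$, because each factor preserves its marginal. By the Efron–Stein inequality,

$$\mathrm{Var}(\mathsf KF)\le\sum_h\|\mathsf K(F-\mathbb E_hF)\|_2^2\le\sum_h\|F-\mathbb E_hF\|_p^2.$$

Finally, $|F-\mathbb E_hF|\le2$ and $\|F-\mathbb E_hF\|_1\le I_h(F)$. So each term is at most $(2^{p-1}I_h(F))^{2/p}\le2I_h(F)^{1+\kappa}$. ∎

### A.6 Proof of Lemma 5

Condition on the seed of the procedure, and assume that it never repeats a probe. Let $\zeta$ be an independent copy of $\theta$. Form $\theta^j$ from $\theta$ by replacing the first $j$ probed coordinates with those of $\zeta$. Let $\theta'$ be the result of replacing all probed coordinates.

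The first $j-1$ answers determine whether there is another probe, and which coordinate $h$ it reads. Given these answers, $\theta^{j-1}$ has the original product law, and $\theta^j$ arises from it by redrawing coordinate $h$. Summing over $j$ gives

$$\mathbb E|F(\theta)-F(\theta')|\le\sum_h\delta_hI_h(F).$$

Given the seed and all answers, $\theta'$ still has the original law. So it is independent of $Y$, and

$$\mathrm{Cov}(F,Y)=\mathbb E\big[(F(\theta)-F(\theta'))\,Y\big]\le\sum_h\delta_hI_h(F).\qquad∎$$
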